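# Bounds Matching to a Logarithmic Term for One-Message Key Distribution over Binary Symmetric Channels with an Active Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users and an active adversary receive a random $k$-bit string over independent binary symmetric channels. The adversary's channel is the noisiest, and the users' channels are not both noiseless. One user then sends a single message, which the adversary may forge or replace before the key is used.

We determine the largest key length of such protocols to within $O(\log k)$ bits. It equals the optimum against a passive adversary minus $\log_2(1/P_d)$, where $P_d$ is the admissible deception probability. The result needs one condition on the channels, which always holds if the sender's channel is at least as noisy as the receiver's. It is uniform for $P_d\ge 2^{-Ek}$, with $E$ below an explicit threshold, and for error and Shannon leakage tolerances between $2^{-ck}$ and small constants. The adversary's string need not be a degraded version of the receiver's.

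We also show that the condition on the channels cannot be omitted. Without it, a bit of protection against deception may cost an arbitrarily small fraction of a key bit.

## 1. Introduction

Correlated noisy strings and a public channel suffice to produce an unconditionally secure key [3, 4]. If the public channel is not authenticated, the same strings must also protect the messages sent over it. Maurer and Wolf [5, 6] proved that this either is impossible or causes no loss of key rate, provided that the deception probability is only required to tend to zero.

Yakovlev, Korzhik, Morales-Luna and Bakaev [1], continuing [2], posed a finer problem. They prescribe the error probability, the Shannon information leaked to the adversary and the deception probability, and they ask for the largest key rate at finite length. Their main theorem gives sufficient conditions for several non-interactive protocols built from a code, an authenticator and an extractor. The resulting rates stay below the one-way capacity even in the limit.

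Later work treats parts of this problem.

- For a passive adversary and leakage in variational distance, Hayashi, Tyagi and Watanabe [7] found the second-order term of the key length for interactive protocols and degraded sources. Sharifian, Poostindouz and Safavi-Naini [8] gave finite-length lower bounds for one message.
- Robust fuzzy extractors [9] and the protocol of Panja, Jiang and Safavi-Naini [10] resist an active adversary with one message. Their key lengths are governed by min-entropy.
- Tu and Lai [11] studied deception exponents of keyless authentication over noisy channels, where no key is generated.

These results do not determine how many key bits a prescribed deception probability costs in the model of [1]. The contributions of this paper are as follows.

1. We give a protocol in which one hash value serves both for error correction and for authentication, and we bound its performance with explicit constants (Theorem 1).
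2. We prove an explicit upper bound for all one-message protocols (Theorem 2). The source is in general not degraded, so the usual conditional mutual information bound is too weak. We use instead an attack that imitates a fictitious degraded observer.
3. We show that the two bounds differ by $O(\log k)$, under condition (1) and in the ranges (12) below. This is the main result (Theorem 3).
4. We show that the formula is false for some sources that violate (1) (Theorem 4). Thus the main and wire-tap error probabilities alone do not determine the cost of authentication.

Section 2 contains the model and the tools. Sections 3 and 4 give the protocol and the upper bound. Section 5 proves the main theorem, Section 6 gives the counterexample, and Section 7 concludes.

## 2. Main notions and auxiliary results

### 2.1 The model and the criteria of efficiency

A uniform string $S\in\{0,1\}^k$ reaches the users A, B and the adversary Eve over independent binary symmetric channels (BSC) with error probabilities $\pi_A,\pi_B,\pi_E$. They obtain $X,Y,Z$, respectively. With $p*q=p+q-2pq$, the pairs $(X,Y)$, $(X,Z)$ and $(Y,Z)$ have disagreement probabilities
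$$p_m=\pi_A*\pi_B,\qquad p_w=\pi_A*\pi_E,\qquad p_v=\pi_B*\pi_E .$$
In [1] the symbol $p_w$ denotes the smaller of the last two numbers. We assume throughout that
$$0\le\pi_A,\pi_B<\pi_E<\tfrac12,\qquad p_m>0.$$
Hence $p_m<p_w<\frac12$ and $p_m<p_v<\frac12$. The main theorem also uses the condition
$$(1-2p_w)^2<(1-2p_m)(1-2p_v). \tag{1}$$
It is equivalent to $(1-2\pi_A)(1-2\pi_E)<(1-2\pi_B)^2$, so it holds whenever $\pi_B\le\pi_A$. The users can therefore always meet it by choosing who sends.

In a *one-message protocol*, A computes from $X$ a message $F$ in a finite set and a key $K_A\in\{0,1\}^\ell$. From $Y$ and the received message, B either rejects or computes a key $K_B$. Both may use private randomness. Eve knows the protocol and has unlimited computing power. The criteria are the following.

- $P_e$ is the probability that B does not output $K_A$ when Eve is passive. It includes false rejection.
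- $I=\ell-H(K_A\mid F,Z)$ is Eve's Shannon information about the key plus the key's deficiency from uniformity.
- $P_i$ is the largest probability that B accepts a message computed from $Z$ alone (impersonation).
- $P_s$ is the largest probability that B accepts a message $F'\ne F$ computed from $(F,Z)$ (substitution).
- $P_d=\max\{P_i,P_s\}$ is the deception probability.

We write $\ell^*$ for the largest $\ell$ attainable under the requirements
$$P_e\le\epsilon,\qquad I\le I^{adm},\qquad P_d\le2^{-\lambda}. \tag{2}$$
Unlike [1], we allow no additional risk that a requirement fails. The case $\lambda=0$ is that of a passive adversary.

### 2.2 Known results on key rates

Logarithms are binary, $g$ is the binary entropy, and $D(\cdot\|\cdot)$ is the binary divergence. The one-way capacity against a passive adversary is [4]
$$C=g(p_w)-g(p_m).$$
Put $H_\infty(p)=-\log(1-p)$ and $H_2(p)=-\log(p^2+(1-p)^2)$. For $\pi_A=\pi_B$, the basic extractor protocols of [1] have limiting rate
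$$\frac{H_\infty(p_w)-g(p_m)}{1+2g(p_m)}.$$
Their hybrid versions reach $H_\infty(p_w)-g(p_m)$, and the best hybrid protocol of [2] reaches $H_2(p_w)-g(p_m)$.

### 2.3 Notation and two lemmas

Let $d$ be the Hamming distance and $h(a)=k\,g(a/k)$. A ball of radius $a\le k/2$ has volume $V(a)\le2^{h(a)}$. The binomial variables $N_m=d(X,Y)$ and $N_w=d(X,Z)$ have probability functions $P_m$ and $P_w$.

For a binomial variable $N$ with parameters $k,p$ we use the standard estimate
$$\Pr(N=i)\ge(k+1)^{-1}2^{-kD(i/k\|p)}. \tag{3}$$
We also use the Chernoff bound: the tail beyond $k\alpha$, on the side away from $kp$, has probability at most $2^{-kD(\alpha\|p)}$.

Put
$$\Omega(b)=-\log\big(p_w^b(1-p_w)^{k-b}\big)=h(b)+kD(b/k\|p_w).$$
This function is affine with slope $\omega=\log\frac{1-p_w}{p_w}>0$. The random variable $\Omega=\Omega(N_w)$ equals $-\log P(X|Z)$ and has mean $kg(p_w)$.

We write $x^+=\max\{x,0\}$ and $\|W\|_t=(\mathbb E|W|^t)^{1/t}$. For nonnegative $W_1,\dots,W_n$,
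$$\|\max_iW_i\|_t\le n^{1/t}\max_i\|W_i\|_t. \tag{4}$$

**Lemma 1.** *Let $\xi_i$ be independent indicators of mean $q$, and let $0\le w_i\le M$. For every integer $t\ge1$,*
$$\Big\|\sum_iw_i\xi_i\Big\|_t\le q\sum_iw_i+tM .$$

*Proof.* Expand the $t$-th moment and sum over the last index. Values different from all earlier indices contribute a factor of at most $q\sum_i w_i$. Repeated values contribute at most $(t-1)M$. Induction gives the claim. ∎

**Lemma 2** (Darroch [12]). *If a sum of independent indicators has an integer mean, then this integer is a most probable value of the sum.*

## 3. A protocol without a separate authenticator

### 3.1 Statement of the protocol

Identify $\mathbb F=GF(2^{3k})$ with the strings of length $3k$, and embed $\{0,1\}^k$ in it. The protocol is specified by integers $a,r,\ell$ and by two fixed public polynomials $U_0,U_1$ over $\mathbb F$ of degree less than $8k$. For $j\in\mathbb F$, let $\phi_j(x)$ be the first $r$ bits of $U_0(x)+jU_1(x)$, and let $\psi_j(x)$ be the next $\ell$ bits.

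1. A chooses $j\in\mathbb F$ uniformly and sends $F=(j,\phi_j(X))$.
2. A takes $K_A=\psi_j(X)$.
3. On receiving $(j',f')$, B looks for a string $x$ nearest to $Y$ with $\phi_{j'}(x)=f'$.
4. If there is none within distance $a$ of $Y$, B rejects. Otherwise B takes $K_B=\psi_{j'}(x)$.

Checking a reconstructed string against a hash of that string is the idea of Boyen et al. [13] in the random oracle model. Replacing a random function by a fixed function of limited independence is a known device for extractors [14] and for tamper detection [15]. The leakage estimate below is the usual privacy amplification argument [16, 17].

### 3.2 Performance evaluation

**Theorem 1.** *Let $a\ge0$ and $r,\ell\ge1$ satisfy $a\le kp_v$, $h(a)\le r\le kg(p_w)$ and $r+\ell\le k$. Define $\beta\le p_w$ by $kg(\beta)=r$. Then $U_0,U_1$ can be chosen so that*
$$P_e\le\Pr(N_m>a)+2^{-r}\sum_{i\le a}P_m(i)V(i)+2^{-k}, \tag{5}$$
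$$I\le\mathbb E\log\big(1+2^{\ell+r-\Omega}\big)+2^{-k}, \tag{6}$$
$$P_d\le8\cdot2^{h(a)-r}+64k\,2^{-kD(a/k\|p_v)}+300k^2\,2^{-kD(\beta\|p_w)}. \tag{7}$$

*Proof.* Choose $U_0,U_1$ uniformly and independently, and let $\mathbb E_U$ denote the mean over this choice. The polynomials $U_0+jU_1$ are uniform and pairwise independent. Each has independent uniform values at any $8k$ or fewer distinct points. Put
$$t=4k,\quad q=2^{-r},\quad V=V(a),\quad \Delta_v=2^{-kD(a/k\|p_v)},\quad\Delta_w=2^{-kD(\beta\|p_w)}.$$

*Error.* If $N_m=i\le a$, an error requires another point within distance $i$ of $Y$ to have the same value of $\phi_j$ as $X$. This has probability at most $qV(i)$. So $\mathbb E_UP_e$ is bounded by the first two terms of (5).

*Leakage.* Fix $j$ and let $\chi=(\phi_j,\psi_j)$. The leakage for this $j$ is at most
$$\ell+r-H(\chi(X)|Z)=\mathbb E\log\Big(2^{\ell+r}\sum_xP(x|Z)\,\mathbf 1[\chi(x)=\chi(X)]\Big).$$
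Under $\mathbb E_U$ the inner sum has mean at most $P(X|Z)+2^{-\ell-r}$. By Jensen's inequality, $\mathbb E_UI$ is bounded by the first term of (6).

*Impersonation.* Given $Z=z$, the bits of $Y$ differ from those of any fixed $x'$ independently, each with probability at least $p_v$. Therefore
$$\Pr(d(x',Y)\le a\mid z)\le\Delta_v,\qquad\sum_{x'}\Pr(d(x',Y)\le a\mid z)=V.$$
The message $(j',f')$ is accepted with probability at most
$$\sum_{x'}\Pr(d(x',Y)\le a\mid z)\,\mathbf 1[\phi_{j'}(x')=f'].$$
The $t$-th moment of this sum is the same as for independent indicators. There are at most $2^t$ messages, so Lemma 1 and (4) give
$$\mathbb E_UP_i\le2qV+2t\Delta_v.$$

*Substitution.* Let $M=q\Delta_w=2^{-\Omega(\beta k)}$. The event $P(X|Z)>M$ is the event $N_w<\beta k$, and it has probability at most $\Delta_w$. For fixed $z$ put
$$w(x,x')=P(x|z)\,\mathbf 1[P(x|z)\le M]\,\Pr(d(x',Y)\le a\mid x,z).$$
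These weights satisfy
$$w\le M,\qquad\sum_xw\le\Delta_v,\qquad\sum_{x'}w\le VM,\qquad\sum_{x,x'}w\le V.$$
Fix $j$, $f$ and $(j',f')\ne(j,f)$. Given $z$ and $j$, consider the event that $P(X|z)\le M$, that A sends $(j,f)$, and that B would accept $(j',f')$. Its probability is at most
$$W=\sum_{x,x'}w(x,x')\,\mathbf 1[\phi_j(x)=f]\,\mathbf 1[\phi_{j'}(x')=f'].$$

A monomial of $W^t$ involves at most $2t$ points. Its mean is the same as for two independent families $\xi_x,\xi'_{x'}$ of independent indicators of mean $q$, with one exception. If $j=j'$ and some point occurs in both roles, the monomial vanishes. We may therefore bound $\|W\|_t$ using the independent families.

Apply Lemma 1 to $\xi'$ with $\xi$ fixed. Then apply the triangle inequality, Lemma 1 and (4) to $\xi$. This gives
$$\begin{aligned}\|W\|_t&\le\Big\|q\sum_x\xi_x\sum_{x'}w(x,x')+t\max_{x'}\sum_x\xi_xw(x,x')\Big\|_t\\&\le q(qV+tVM)+2t(q\Delta_v+tM).\end{aligned}$$
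By (4), the maximum over $(j',f')$ costs a factor 2. Sum over the $1/q$ values of $f$ and average over $j$ and $z$. Since $qV\le1$,
$$\mathbb E_UP_s\le2qV+4t\Delta_v+(1+2t+4t^2)\Delta_w\le2qV+16k\Delta_v+73k^2\Delta_w.$$

*Choice of the polynomials.* By Markov's inequality, with probability at least $\frac12$ both $P_i$ and $P_s$ are at most four times the bounds on their means. Then (7) holds.

The quantities $P_e$ and $I$ are averages over $j$ of $2^{3k}$ pairwise independent variables, with values in $[0,1]$ and $[0,k]$ respectively. By Chebyshev's inequality, the probability that either exceeds its mean by more than $2^{-k}$ is at most $(1+k^2)2^{-k-2}<\frac12$. Hence some choice satisfies (5)–(7). ∎

## 4. An upper bound for all one-message protocols

The next lemma combines two known ideas. The first is Simmons' impersonation bound [18] in its hypothesis testing form [19]. The second is the likelihood ratio converse for secret keys of Tyagi and Watanabe [20].

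Applied to Eve's true string, these ideas lead to the conditional mutual information $I(X;Y|Z)=kC+I(X;Z|Y)$. When $\pi_B>0$, this exceeds $kC$ by a term linear in $k$. We therefore apply them to a fictitious string $\tilde Z$ obtained by degrading $Y$. Eve may be unable to produce $\tilde Z$, because it can be closer to $Y$ than her own string. However, the attack needs only a fresh sample of $X$ given $\tilde Z$, and that sample is noisy enough for her to imitate.

Call a pair of integers $(a,b)$ *admissible* if
$$0<a<b<k/2,\qquad(1-2b/k)^2\le(1-2a/k)(1-2p_v).$$
For a given protocol put $s(a)=\Pr(K_B=K_A\mid N_m=a)$, with Eve passive.

**Lemma 3.** *Let a one-message protocol have $P_i\le2^{-\lambda}$, and let $(a,b)$ be admissible. Then there are sets of keys $\mathcal L_{ab}(f,z)$ such that*
$$|\mathcal L_{ab}(f,z)|\le(k+1)^9\,2^{h(b)-h(a)-\lambda},$$
$$\Pr\big(K_A\in\mathcal L_{ab}(F,Z)\mid N_w=b\big)\ge s(a)-\frac3{k+1}.$$

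*Proof.* Let $\alpha=a/k$ and $\beta=b/k$, and define $\theta$ by $\alpha*\theta=\beta$. Let $Q$ be the following law. The string $X$ is uniform, $Y$ is $X$ passed through BSC$(\alpha)$, and $\tilde Z$ is $Y$ passed through BSC$(\theta)$. The protocol is run on $X,Y$ without intervention.

Admissibility says that $\theta*\beta\ge p_v$. In the true model, Eve can therefore add noise to $Z$ and obtain a string $X'$ related to $Y$ by BSC$(\theta*\beta)$. The pair $(Y,X')$ then has law $\sum_zQ(y,z)Q(x'|z)$. She runs A's algorithm on $X'$ and sends the resulting message. If $\mathrm{acc}(y,f)$ denotes B's probability of accepting $f$, we get
$$\sum_{y,z,f}Q(y,z)\,Q(f|z)\,\mathrm{acc}(y,f)\le2^{-\lambda}. \tag{8}$$

Put $\eta=(k+1)^{-3}$ and $J=(F,K_A)$. Under $Q$, the sequence $J-X-Y-\tilde Z$ is a Markov chain. Each of the following events has $Q$-probability at most $\eta$.

1. B accepts and $Q(F|Y)<\eta2^\lambda Q(F|\tilde Z)$. This bound follows from (8).
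2. $K_B=K_A$ and $Q(K_A|F,Y)<\eta$. This bound holds because $K_A$ and B's output are independent given $(F,Y)$.
3. The ratio $\dfrac{Q(X|\tilde Z)\,Q(J|Y)}{Q(X|Y)\,Q(J|\tilde Z)}$ exceeds $1/\eta$. This bound is Markov's inequality, since the ratio has mean
$$\sum_{y,z,j}Q(y,z)\,Q(j|y)\,\frac{\sum_xQ(x|z)Q(j|x)}{Q(j|z)}=1.$$

Let $\mathcal G$ be the event that $d(X,Y)=a$ and $d(X,\tilde Z)=b$. On $\mathcal G$ we have $Q(X|Y)=2^{-h(a)}$ and $Q(X|\tilde Z)=2^{-h(b)}$. If $\mathcal G$ occurs, $K_B=K_A$, and none of the three events occurs, then
$$Q(K_A|F,\tilde Z)\ge\eta\,2^{h(a)-h(b)}\,\frac{Q(F|Y)\,Q(K_A|F,Y)}{Q(F|\tilde Z)}\ge\eta^3\,2^{\lambda+h(a)-h(b)}.$$
Let $\mathcal L_{ab}(f,z)$ consist of the keys $\kappa$ for which $Q(\kappa|f,z)$ is at least this last number. The bound on its size follows.

By (3), $Q(d(X,Y)=a)\ge1/(k+1)$. Given this event, $d(X,\tilde Z)$ is distributed as a sum of $k$ independent indicators with total mean $a(1-\theta)+(k-a)\theta=b$. Lemma 2 gives $Q(\mathcal G)\ge(k+1)^{-2}$. Given $\mathcal G$, the three events thus have total probability at most $3/(k+1)$.

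Finally, given $\mathcal G$, the strings $X\oplus Y$ and $X\oplus\tilde Z$ are independent of $(X,J)$. By symmetry they are uniform on the spheres of radii $a$ and $b$. So $(X,J,Y)$ has its true law given $N_m=a$, and $(J,\tilde Z)$ has the true law of $(J,Z)$ given $N_w=b$. The second claim follows. ∎

The next theorem says that an arbitrary protocol does essentially no better than a protocol with a randomly chosen decoding radius $\tau$.

**Theorem 2.** *Let $\mathcal A,\mathcal B$ be nonempty sets of integers such that all pairs in $\mathcal A\times\mathcal B$ are admissible. Put*
$$T(x)=\Pr(N_m\in\mathcal A,\ N_m>x),\qquad\mu=\Pr(N_w\in\mathcal B),\qquad\bar\Omega=\mathbb E[\Omega\mid N_w\in\mathcal B].$$
*Let a one-message protocol have $P_i\le2^{-\lambda}$, and put $L=\min\{\ell+\lambda,k\}$. Then there is a random variable $\tau\in\mathcal A\cup\{-\infty\}$ such that, with $h(-\infty)=-\infty$,*
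$$\mathbb E\,T(\tau)\le P_e, \tag{9}$$
$$\mathbb E\big(L+h(\tau)-\bar\Omega-11\log(k+1)\big)^+\le I/\mu+5. \tag{10}$$

*Proof.* Define $\tau$ by
$$\Pr(\tau\ge a)=\max\{s(a'):a'\in\mathcal A,\ a'\ge a\},\qquad a\in\mathcal A.$$
Then $P_e\ge\sum_{a\in\mathcal A}P_m(a)\Pr(\tau<a)$, which is (9).

Put $\gamma(a,b)=L+h(a)-\Omega(b)-11\log(k+1)$. On $\mathcal A\times\mathcal B$ we have $\gamma\le k$, because $\Omega(b)\ge h(b)\ge h(a)$. Let $\Gamma(\kappa,f,z)$ be the largest of $0$ and the numbers $\gamma(a,b)$ with $(a,b)\in\mathcal A\times\mathcal B$ and $\kappa\in\mathcal L_{ab}(f,z)$.

The leakage $I$ is the divergence of the law of $(K_A,F,Z)$ from the ideal law, in which the key is uniform and independent of $(F,Z)$. Under the ideal law, Lemma 3 and (3) bound the mean of $2^\Gamma$ by
$$1+\frac{|\mathcal A|}{(k+1)^2}\sum_{b\in\mathcal B}2^{h(b)-\Omega(b)}\le1+\mu.$$
The Donsker–Varadhan inequality states that the divergence of $P$ from $P'$ is at least $\mathbb E_P\Gamma-\log\mathbb E_{P'}2^\Gamma$. It gives $I\ge\mathbb E\Gamma-2\mu$.

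The function $\gamma$ increases in $a$. So for $b\in\mathcal B$ and $y\ge0$, Lemma 3 and the definition of $\tau$ give
$$\Pr(\Gamma>y\mid N_w=b)\ge\Pr(\gamma(\tau,b)>y)-\frac3{k+1}.$$
Integration over $0\le y\le k$ yields $\mathbb E[\Gamma\mid N_w=b]\ge\mathbb E\,\gamma(\tau,b)^+-3$. Multiply by $P_w(b)$ and sum over $b\in\mathcal B$. Since $\Gamma\ge0$ and $x^+$ is convex, we obtain (10). ∎

## 5. The optimal key length

### 5.1 The main theorem

Define $a_\epsilon$ and the real number $\Lambda$ by
$$a_\epsilon=\min\{a:\Pr(N_m>a)\le\epsilon\},\qquad\mathbb E(\Lambda-\Omega)^+=I^{adm}. \tag{11}$$
Each is computed from a single binomial distribution. Let $\beta_0\in(p_m,p_w)$ be the unique root of $g(\beta)-g(p_m)=D(\beta\|p_w)$, and put
$$E_0=\min\{D(p_m\|p_v),\ g(\beta_0)-g(p_m)\}>0.$$
Let $\varphi$ be the standard normal density and $x_\epsilon$ its upper $\epsilon$-quantile. Fix any $\epsilon_0>0$ with
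$$\epsilon_0+\frac{3\varphi(x_{\epsilon_0})}{\sqrt{p_m(1-p_m)}}<\frac12.$$
For $p_m=0.01$ one may take $\epsilon_0=10^{-3}$.

**Theorem 3.** *Assume (1), and let $0\le E<E_0$. There are constants $c>0$, $c'$ and $k_0$, depending only on the channels, $E$ and $\epsilon_0$, with the following property. If $k\ge k_0$ and*
$$2^{-ck}\le\epsilon\le\epsilon_0,\qquad2^{-ck}\le I^{adm}\le1,\qquad0\le\lambda\le Ek, \tag{12}$$
*then*
$$-4\log k-c'\ \le\ \ell^*-\big(\Lambda-h(a_\epsilon)-\lambda\big)\ \le\ 11\log k+c'. \tag{13}$$
*The lower bound does not need (1). The upper bound holds for every $\lambda\ge0$ for which a protocol exists.*

*Proof.* All estimates below hold for large $k$, uniformly in the ranges (12).

*Choice of constants.* Take $\zeta>0$ so small that $\alpha_1=p_m+2\zeta$ and $\beta_1=p_w-2\zeta$ satisfy:

- (a) $\alpha_1<\beta_0<\beta_1$, $\ D(\alpha_1\|p_m)<\frac12$ and $D(\beta_1\|p_w)<\frac12$;
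- (b) $\big(\frac{1-\alpha_1}{\alpha_1}\big)^2\frac{p_m}{1-p_m}>1$ and $\frac{1-\beta_1}{\beta_1}\big(\frac{p_w}{1-p_w}\big)^2<1$;
- (c) $\alpha_1<p_v$, $\ D(\alpha_1\|p_v)>E$ and $g(\alpha_1)+E<g(\beta_0)$;
- (d) $(1-2\beta_1)^2<(1-2\alpha_1)(1-2p_v)$.

This is possible because all the inequalities hold at $\zeta=0$. Only the upper bound uses (d). Choose
$$0<c<\min\{D(p_m+\zeta\|p_m),\ D(p_w-\zeta\|p_w)\}.$$
The central limit theorem and the Chernoff bound give
$$kp_m+(x_{\epsilon_0}-o(1))\sqrt{kp_m(1-p_m)}\le a_\epsilon\le k(p_m+\zeta). \tag{14}$$

Let $b_0$ be the largest integer with $\Omega(b_0)\le\Lambda$. The mean $\mathbb E(kg(p_w)-\Omega)^+$ tends to infinity, so $\Lambda\le kg(p_w)$. Also $I^{adm}\le k\Pr(N_w\le b_0)$. With the Chernoff bound, these two facts give
$$k(p_w-\zeta)\le b_0\le kp_w. \tag{15}$$

*Lower bound.* Apply Theorem 1 with
$$a=a_\epsilon+1,\qquad r=\lceil h(a)+\lambda+2\log k\rceil,\qquad\ell=\lfloor\Lambda-2\log k\rfloor-r.$$
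By (14) and (c), we have $a\le k\alpha_1$ and $r\le kg(\beta_0)$. By (15), $\Lambda\ge kg(\beta_1)$, so $\ell\ge1$. Thus the hypotheses of Theorem 1 hold.

The first term of (7) is at most $8k^{-2}2^{-\lambda}$. The divergences in the other two terms are at least $D(\alpha_1\|p_v)>E$ and $D(\beta_0\|p_w)\ge E_0>E$. Hence $P_d\le2^{-\lambda}$.

We have $V(i+1)/V(i)\ge(k-i)/(i+1)$. So by (b) the product $P_m(i)V(i)$ increases for $i\le a$, and (5) gives
$$P_e\le\epsilon-P_m(a)+(k+1)k^{-2}P_m(a)+2^{-k}\le\epsilon.$$
The last step uses (3) and (a).

The mean in (6) is at most $\sum_bP_w(b)\log(1+k^{-2}2^{v_b})$, where $v_b=\Lambda-\Omega(b)$. For $b<b_0$ we have $v_b\ge\omega$, so
$$\log(1+k^{-2}2^{v_b})=v_b+\log(2^{-v_b}+k^{-2})\le v_b-\omega/2.$$
These terms contribute at most $I^{adm}-\frac\omega2P_w(b_0-1)$.

For $b\ge b_0$ use $\log(1+x)\le2x$. By (b), the numbers $P_w(b)2^{v_b}$ decrease in this range. The first of them is at most $2^\omega P_w(b_0)=O(P_w(b_0-1))$. So these terms contribute $O(P_w(b_0-1)/k)$. By (3) and (a), $2^{-k}=o(P_w(b_0-1))$. Hence $I\le I^{adm}$.

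Since $h(a)-h(a_\epsilon)=O(1)$, the lower bound in (13) follows.

*Upper bound.* Take any protocol satisfying (2). Apply Theorem 2 to the sets of integers
$$\mathcal A=[kp_m+k^{1/4},\ k\alpha_1],\qquad\mathcal B=[k\beta_1,\ b_0].$$
All pairs are admissible by (a) and (d).

We first simplify (10). By (3), (15) and the Chernoff bound,
$$k\Pr(N_w<k\beta_1)\le P_w(b_0)\le\mu.$$
So (11) gives $I^{adm}\le\mu(\Lambda-\bar\Omega+1)$. With $m=\Lambda-\bar\Omega+6$, inequality (10) implies
$$\mathbb E\big(h(\tau)+L-\bar\Omega-11\log(k+1)\big)^+\le m. \tag{16}$$
For $b\le b_0-\sqrt k$ we have
$$\frac{P_w(b-1)}{P_w(b)}\le\frac b{kp_w}\le1-k^{-1/2}.$$
Comparison with a geometric distribution gives $\mathbb E[b_0-N_w\mid N_w\in\mathcal B]\le2\sqrt k+1$. Therefore $m\le3\omega\sqrt k$.

Next we show that randomizing the radius does not help. Put $a_0=a_\epsilon-2$, which lies in $\mathcal A$ by (14). We have
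$$T(a_0)=\Pr(N_m>a_\epsilon-1)+P_m(a_\epsilon-1)-\Pr(N_m>k\alpha_1).$$
The first term exceeds $\epsilon$. The second exceeds the third by (3), (14) and the Chernoff bound. Since every $P_m(i)$ is $O(k^{-1/2})$, we get
$$\epsilon<T(a_0)\le\epsilon_0+o(1). \tag{17}$$

Put $\rho(i)=P_m(i)/(h(i)-h(i-1))$. On $\mathcal A$ we have
$$\frac{P_m(i+1)}{P_m(i)}\le\frac{kp_m}{i+1}\le1-k^{-3/4}.$$
The increments of $h$ on $\mathcal A$ are at least $\omega$, and consecutive increments have ratio $1-O(1/k)$. Hence $\rho$ decreases on $\mathcal A$. We claim that
$$T(x)\ge T(a_0)-\rho(a_0)\max\{h(x)-h(a_0),\,-m\}\qquad\text{for }x\in\mathcal A\cup\{-\infty\}. \tag{18}$$

For $x\in\mathcal A$, sum the identity $P_m(i)=\rho(i)(h(i)-h(i-1))$ between $x$ and $a_0$. Monotonicity of $\rho$ gives $T(x)\ge T(a_0)-\rho(a_0)(h(x)-h(a_0))$, which implies (18).

For $x=-\infty$, the left side of (18) is $\Pr(N_m\in\mathcal A)=\frac12-o(1)$. By (14), (17) and the local limit theorem, the right side is at most
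$$T(a_0)+3\sqrt k\,P_m(a_0)\le\epsilon_0+\frac{3\varphi(x_{\epsilon_0})}{\sqrt{p_m(1-p_m)}}+o(1).$$
By the choice of $\epsilon_0$, the claim holds in this case too.

Set $x=\tau$ in (18) and take means. By (9) and (17), $\mathbb E\,T(\tau)<T(a_0)$, so the maximum in (18) has positive mean. Equivalently,
$$\mathbb E\big(h(\tau)-h(a_0)+m\big)^+>m.$$
Comparison with (16) gives $L-\bar\Omega-11\log(k+1)<m-h(a_0)$, that is,
$$L<\Lambda-h(a_0)+11\log(k+1)+6.$$
The right side is less than $k$, so $L=\ell+\lambda$. Since $h(a_\epsilon)-h(a_0)=O(1)$, the upper bound follows. ∎

**Remark 1.** If $\pi_B\le\pi_A$, the upper bound in (13) also holds, with adjusted constants, when B is the sender. Indeed, Section 4 uses Eve's string in two separate ways. For the leakage, we may add noise to it until it disagrees with the sender's string with probability $p_w$. For the attack, it disagrees with the receiver's string with probability $p_w$. The proof thus applies with $p_v$ replaced by $p_w$, and (1) then holds. So (13) also describes the optimum over both choices of sender.

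### 5.2 Asymptotic behavior and examples

Let $R^*(E)$ be the supremum of $\liminf\ell/k$ over sequences of one-message protocols from A to B with $P_e\to0$, $I\to0$ and $P_d\le2^{-Ek}$ for large $k$.

**Corollary 1.** *Under (1),*
$$R^*(E)=g(p_w)-g(p_m)-E\qquad\text{for }0\le E<E_0.$$
*For $E>D(p_m\|p_v)$ no such sequence of protocols exists.*

*Proof.* Use Theorem 3 with $\epsilon=I^{adm}=1/k$ for the lower bound, and with $\epsilon=\epsilon_0$, $I^{adm}=1$ for the upper bound. In both cases (14) and (15) hold for arbitrarily small $\zeta$. Hence $h(a_\epsilon)/k\to g(p_m)$ and $\Lambda/k\to g(p_w)$.

For the last claim, let Eve run A's algorithm on $Z$. The divergence of the law of $(X,Y)$ from that of $(Z,Y)$ is $kD(p_m\|p_v)$. Data processing for the event that B accepts gives
$$kD(p_m\|p_v)\ge(1-P_e)\log(1/P_i)-1. \qquad ∎$$

When $E_0=D(p_m\|p_v)$, the corollary settles every exponent except $E_0$ itself. This happens, for example, at $\pi_A=0.1$, $\pi_B=0.01$, $\pi_E=0.2$, where $E_0\approx0.049$.

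**Corollary 2.** *Assume (1). Fix $0<\epsilon\le\epsilon_0$, $0<I^{adm}\le1$ and $0\le E<E_0$, and put $\sigma(p)=\sqrt{p(1-p)}\,\log\frac{1-p}p$. Uniformly for $0\le\lambda\le Ek$,*
$$\ell^*=kC-\lambda-\sigma(p_w)\sqrt{k\ln k}-\sigma(p_m)\,x_\epsilon\sqrt k+o(\sqrt k).$$

*Proof.* The central limit theorem and Taylor's formula give
$$h(a_\epsilon)=kg(p_m)+\sigma(p_m)x_\epsilon\sqrt k+o(\sqrt k).$$
Let $x=\sqrt{\ln k}+y$ with $y\ne0$ fixed. The de Moivre–Laplace approximation is valid up to $o(k^{1/6})$ standard deviations, and the Chernoff bound controls the remaining tail. They give
$$\mathbb E\big(kg(p_w)-x\sigma(p_w)\sqrt k-\Omega\big)^+\sim\sigma(p_w)\sqrt k\,\varphi(x)/x^2.$$
This tends to $0$ for $y>0$ and to infinity for $y<0$. Hence $\Lambda=kg(p_w)-\sigma(p_w)\sqrt{k\ln k}+o(\sqrt k)$, and (13) completes the proof. ∎

As a numerical example, take $\pi_A=\pi_B$ and the values $p_m=0.01$, $p_w=0.2$ used in [1]. Then $C\approx0.641$, $E_0\approx0.160$ and $D(p_m\|p_v)\approx0.261$. Apply Theorem 1 with
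$$k=10^5,\qquad a=1160,\qquad r=9260,\qquad\ell=59800.$$
Here $h(a)<9123$ and $\Pr(N_m>a)<e^{-12}$, and both divergences in (7) exceed $0.25$. In (6) use $\log(1+x)\le16x^{1/16}\log e$ together with
$$\mathbb E\,2^{-\Omega/16}=(0.2^{17/16}+0.8^{17/16})^k<2^{-4426}.$$
We obtain $P_e<10^{-5}$, $I<10^{-30}$ and $P_d<2^{-128}$ at key rate $0.598$. This finite-length rate exceeds the limiting rate of every protocol in [1].

## 6. Sources for which authentication is cheaper

Some condition like (1) is necessary. The construction below modifies Maurer's authentication codes [5], which disclose bits at positions determined by the message. We disclose sums of two bits instead. The number of possible pairings is superexponential, so an arbitrarily small fraction of the string can authenticate the whole message.

**Theorem 4.** *Let $\pi_A=0<\pi_B<\pi_E<\frac12$, and put $\delta=\pi_E^2(1-2\pi_E)^2/24$. For $0<E<\delta^2$,*
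$$R^*(E)\ge C-\frac C{\delta^2}\,E.$$
*For fixed $\pi_E$, the coefficient $C/\delta^2$ tends to zero as $\pi_B\to\pi_E$.*

*Proof.* Put $n=\lceil Ek/(2\delta^2)\rceil$ and reserve $2n$ positions. Denote A's bits there by $u_1,\dots,u_n$ and $v_1,\dots,v_n$. On the other positions run the protocol from the lower bound of Theorem 3, with $\lambda=0$ and $\epsilon=I^{adm}=1/k$. Its key has $kC(1-E/\delta^2)-o(k)$ bits, and its message $F_0$ has at most $4k$ bits.

To each triple $F=(F_0,\nu,w)$ with $\nu,w\in\{0,1\}^n$ assign a public permutation $\Pi_F$ of $\{1,\dots,n\}$. Call $F$ *consistent* with $(u,v)$ if $w_i=u_i\oplus v_{\Pi_F(i)}$ for all $i$. For large $k$, the permutations can be chosen with two properties:

- any two of them differ in at least $n/2$ places;
- for every $(F_0,u,v)$, at least $2^{n-1}$ pairs $(\nu,w)$ give a consistent triple.

To see this, choose them independently and uniformly. A given pair violates the first property with probability at most $1/\lceil n/2\rceil!$. The count in the second property is a sum of independent indicators with mean $2^n$, so it is too small with probability at most $\exp(-2^n/8)$. There are only $2^{O(n)}$ conditions, and a union bound applies.

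A sends a uniformly chosen consistent triple with first component $F_0$. Given $F_0$, the additional components depend only on the reserved positions and on fresh randomness, so the leakage is unchanged.

Put $p_2=p_m*p_m$. On receiving $F'=(F_0',\nu',w')$, B forms from his own bits the $n$ sums prescribed by $\Pi_{F'}$. He rejects if more than $(p_2+\delta)n$ of them differ from $w'$. Otherwise he processes $F_0'$ as before.

Since $\pi_A=0$, B's noise is independent of $(X,Z,F)$. His sums therefore differ from those of A independently, each with probability $p_2$. By Hoeffding's inequality, the test rejects the true message with probability at most $e^{-2\delta^2n}$.

Consider a substitution. Given $F_0$, the law of $(\nu,w,u,v)$ is at most twice the law in which $\nu,w,v$ are independent and uniform and $u$ is determined by consistency. We work under the latter law. Given Eve's view, the bits $v_j$ are then independent. She has seen each of them through two copies of BSC$(\pi_E)$, so each takes either value with probability at least $\pi_E^2$.

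For $F'\ne F$, the bit $w_i'$ differs from A's corresponding sum by
$$e_i=w_i'\oplus w_i\oplus v_{\Pi_F(i)}\oplus v_{\Pi_{F'}(i)}.$$
At least $n/2$ of the pairs $\{\Pi_F(i),\Pi_{F'}(i)\}$ have two distinct elements. Each element lies in at most two pairs, so at least $n/6$ of these pairs are mutually disjoint. The corresponding $e_i$ are independent, and each equals 1 with probability at least $\pi_E^2$. By Hoeffding's inequality, $\sum_ie_i\ge\pi_E^2n/12$ except with probability at most $e^{-\pi_E^4n/12}\le e^{-2\delta^2n}$.

When this inequality holds, the mean number of disagreements seen by B is
$$p_2n+(1-2p_m)^2\sum_ie_i\ge(p_2+2\delta)n.$$
He then accepts with probability at most $e^{-2\delta^2n}$. Returning to the true law, we get $P_s\le4e^{-2\delta^2n}$.

In an impersonation, all $n$ differences between $w'$ and A's sums are independent given $Z$, and each equals 1 with probability at least $\pi_E$. The same estimates apply. Hence $P_d\le4e^{-Ek}\le2^{-Ek}$ for large $k$. ∎

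**Remark 2.** Every pair $0<p_m<p_w<\frac12$ also arises from a source with $\pi_A=\pi_B$. For that source, Corollary 1 gives $R^*(E)=C-E$ for small $E$. So two sources with the same main and wire-tap error probabilities can have different functions $R^*(E)$.

## 7. Conclusions

Under (1) and in the ranges (12), the best one-message protocol yields $\Lambda-h(a_\epsilon)-\lambda$ key bits, up to $O(\log k)$. The three terms account for privacy amplification, error correction and authentication. The table compares the limiting rates for $\pi_A=\pi_B$, $p_m=0.01$ and $p_w=0.2$.

| Protocol | Limiting key rate | Value |
|---|---|---|
| Basic, with extractors [1] | $\dfrac{H_\infty(p_w)-g(p_m)}{1+2g(p_m)}$ | 0.208 |
| Hybrid, with extractors [1] | $H_\infty(p_w)-g(p_m)$ | 0.241 |
| Hybrid, with hashing [2] | $H_2(p_w)-g(p_m)$ | 0.476 |
| Section 3, with $P_d\le2^{-Ek}$ and $E<E_0\approx0.160$ (optimal for one message) | $g(p_w)-g(p_m)-E$ | $0.641-E$ |

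We have not determined $R^*(E)$ between $E_0$ and $D(p_m\|p_v)$, or its exact value when (1) fails. Interactive protocols, and attacks made after Eve has learned $K_A$, are outside our model. In the protocol of Section 3, the description has $O(k^2)$ bits and A works in polynomial time, but B's search takes exponential time.

## References

1. V. Yakovlev, V. Korzhik, G. Morales-Luna, M. Bakaev, "Key distribution protocols based on extractors under the condition of noisy channels in the presence of an active adversary," arXiv:1005.3184, 2010.
2. V. Yakovlev, V. Korzhik, G. Morales-Luna, "Key distribution protocols based on noisy channels in presence of an active adversary: conventional and new versions with parameter optimization," *IEEE Trans. Inf. Theory* 54, 2008.
3. U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory* 39, 1993.
4. R. Ahlswede, I. Csiszár, "Common randomness in information theory and cryptography, I: secret sharing," *IEEE Trans. Inf. Theory* 39, 1993.
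5. U. Maurer, "Information-theoretically secure secret-key agreement by NOT authenticated public discussion," EUROCRYPT 1997.
6. U. Maurer, S. Wolf, "Secret-key agreement over unauthenticated public channels," Parts I–III, *IEEE Trans. Inf. Theory* 49, 2003.
7. M. Hayashi, H. Tyagi, S. Watanabe, "Secret key agreement: general capacity and second-order asymptotics," arXiv:1411.0735.
8. S. Sharifian, A. Poostindouz, R. Safavi-Naini, "A capacity-achieving one-message key agreement with finite blocklength analysis," arXiv:1905.04280.
9. Y. Dodis, B. Kanukurthi, J. Katz, L. Reyzin, A. Smith, "Robust fuzzy extractors and authenticated key agreement from close secrets," *IEEE Trans. Inf. Theory* 58, 2012.
10. S. Panja, S. Jiang, R. Safavi-Naini, "A one-way secret key agreement with security against active adversaries," arXiv:2302.13176.
11. W. Tu, L. Lai, "Keyless authentication and authenticated capacity," *IEEE Trans. Inf. Theory* 64, 2018.
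12. J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.* 35, 1964.
13. X. Boyen, Y. Dodis, J. Katz, R. Ostrovsky, A. Smith, "Secure remote authentication using biometric data," EUROCRYPT 2005.
14. L. Trevisan, S. Vadhan, "Extracting randomness from samplable distributions," FOCS 2000.
15. Z. Jafargholi, D. Wichs, "Tamper detection and continuous non-malleable codes," TCC 2015.
16. C. H. Bennett, G. Brassard, C. Crépeau, U. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory* 41, 1995.
17. M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory* 57, 2011.
18. G. J. Simmons, "Authentication theory/coding theory," CRYPTO 1984.
19. U. Maurer, "Authentication theory and hypothesis testing," *IEEE Trans. Inf. Theory* 46, 2000.
20. H. Tyagi, S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory* 61, 2015.
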